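\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\renewcommand{\d}{\mathrm{d}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{On linear processes that are Gaussian subordinated}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We prove that an ARMA process, or a causal long memory linear process, has the law of a function of a finite-dimensional ergodic stationary Gaussian process only in two trivial cases: it is Gaussian, or it is a finite moving average. The innovations are only assumed to be i.i.d.\ with finite variance. The dimension of the Gaussian process, the decay of its covariances and the function are arbitrary. The same classification holds for all square summable coefficient sequences if the innovations have light tails or heavy tails. Under long memory, Gaussian subordination cannot even reproduce the asymptotics of one suitably chosen cumulant at three time points. The proofs combine local analytic geometry with the zeros of moment generating functions, a Cram\'er--Rao inequality, and the monodromy of the hypergeometric equation.
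\end{abstract}

{\small
\medskip
\noindent
\textbf{AMS 2010 Mathematics Subject Classification:} 60G10, 60G15, 62M10, 62E10

\medskip
\noindent
\textbf{Keywords:} Gaussian subordinated processes, linear processes, ARMA, long memory, characterisation theorems
}

\section{Introduction}

Much of the asymptotic theory of stationary time series has been developed twice. One version concerns linear processes
\begin{equation}\label{eq:linear}
z_t=\sum_{j\in\Z}\phi_j\xi_{t-j}
\end{equation}
with independent and identically distributed (i.i.d.) innovations $\xi_t$. See \cite{bro-dav} for the classical theory, and \cite{avr-taq,ho-hsi,sur} for nonlinear functionals under long memory. The other version concerns Gaussian subordinated processes $f(X_t)$, where $X$ is a stationary Gaussian process in $\R^d$ and $f:\R^d\to\R$ is measurable. Here the basic results are those of Dobrushin and Major \cite{dob-maj}, Taqqu \cite{taq}, Breuer and Major \cite{bre-maj} and Arcones \cite{arc}. The two theories reach closely parallel conclusions, as the survey \cite{bai-taq-rank} shows.

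Viitasaari and Ilmonen \cite{vii-ilm} proposed Gaussian subordination as a general model for weakly stationary series, one that covers ARMA and other linear processes. They match the one-dimensional marginal and the asymptotic order of the autocovariance, and they point out that the joint distributions may differ. The limit theorems that one wishes to transfer do depend on the joint distributions. For instance, the limiting variance of a sample autocovariance involves fourth order cumulants. This raises the question of which linear processes actually are Gaussian subordinated.

There are two obvious examples, namely Gaussian linear processes and finite moving averages. In the second example $X_t$ is a window of Gaussian white noise. With an infinite window every linear process would be obtained, and every linear process is an $L^2$ limit of finite moving averages. So the question is about finite dimension, and it cannot be settled by a property that is preserved under limits.

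The closest earlier results concern time reversal. If $d=1$, then $f(X_t)$ is time reversible, whereas non-Gaussian linear processes are reversible only for essentially symmetric coefficients. This goes back to Weiss \cite{wei}, and was extended in \cite{hal-lef-pur,che}. It excludes the usual causal models when $d=1$. It says nothing when $d\geq2$, because vector Gaussian processes need not be reversible. Bai and Taqqu \cite{bai-taq-mix} studied the related question of how strong mixing is compatible with subordination to a scalar long memory Gaussian process. We know of no earlier classification that allows all dimensions and all functions $f$.

In this article we show that, among ARMA processes and causal long memory linear processes, the two obvious examples are the only ones (Theorem \ref{thm:main}). In particular, no non-Gaussian AR(1) process with nonzero coefficient, and no non-Gaussian fractionally integrated noise, is Gaussian subordinated in any dimension. We obtain the same classification for arbitrary coefficients when the innovations have light or heavy tails. One case is not settled, and we describe it in Section \ref{sec:disc}.

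The starting point is that the joint law of $f(X_t)$ at distant times depends holomorphically on finitely many correlations, however rough $f$ is. An identity that holds along a sequence of lags therefore holds along a complex curve of correlations. Moving along this curve contradicts the existence of a zero of the moment generating function of the innovations. For ARMA processes, a Cram\'er--Rao inequality along such a curve shows that a zero must exist. Under long memory we use a different consequence of holomorphy. Scaling limits of cumulants of $f(X_t)$ satisfy algebraic relations, and those of a non-Gaussian linear process do not. The use of zeros of characteristic functions is classical in characterisation problems \cite{klr}, and so is the use of monodromy to prove algebraic independence.

Section \ref{sec:prel} collects definitions and standard tools. In Section \ref{sec:main} we state the main theorem and treat arbitrary coefficients. Sections \ref{sec:arma} and \ref{sec:long} deal with ARMA processes and long memory processes, respectively. We close with a discussion in Section \ref{sec:disc}.

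\section{Preliminaries}
\label{sec:prel}

Throughout, $(\xi_t)_{t\in\Z}$ are i.i.d.\ copies of a variable $\xi$ with $\E\xi=0$ and $\E\xi^2=1$. We write $M(\zeta)=\E e^{\zeta\xi}$ for those complex $\zeta$ for which the expectation exists. The letter $C$ denotes a positive constant that may change from line to line.

\begin{dfn}\label{dfn:linear}
A \emph{linear process} is a process \eqref{eq:linear} with real coefficients and $0<\sum_j\phi_j^2<\infty$. It has \emph{infinite order} if infinitely many $\phi_j$ are nonzero. Otherwise it is a \emph{finite moving average}. We say that $z$
\begin{enumerate}
\item is an \emph{ARMA process} if some nontrivial finite linear combination of the $z_t$ is a finite linear combination of the $\xi_t$;
\item has \emph{long memory} if $\phi_j=0$ for $j<0$ and $\phi_j=\pm j^{-\gamma}\ell(j)$ for large $j$, with a fixed sign, a positive slowly varying function $\ell$ and $\gamma\in(\frac12,1)$;
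\item is \emph{antipersistent} if $\phi_j=0$ for $j<0$, $\sum_j\phi_j=0$, and $\phi_j=\pm Cj^{-\gamma}(1+O(1/j))$, with a fixed sign and $\gamma\in(1,2)$.
\end{enumerate}
\end{dfn}

Note that an ARMA process need not be causal or invertible.

\begin{dfn}\label{dfn:gs}
A process $(z_t)_{t\in\Z}$ is \emph{Gaussian subordinated} if it has the same law as $(f(X_t))_{t\in\Z}$ for some $d\geq1$, some Borel function $f:\R^d\to\R$, and some ergodic stationary Gaussian process $X$ in $\R^d$. We call the representation \emph{standard} if $X_0\sim N(0,I_d)$ and $R(t)=\E[X_0X_t^\top]\to0$ as $|t|\to\infty$.
\end{dfn}

A stationary Gaussian process is ergodic exactly when its spectral measure has no atoms. In particular, it is ergodic whenever its covariances tend to zero.

\begin{thm}[Marcinkiewicz, see \cite{luk}]\label{thm:marc}
If $M=e^P$ for a polynomial $P$, then $\xi$ is Gaussian.
\end{thm}

\begin{rem}\label{rem:marc}
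We use two consequences for non-Gaussian $\xi$. First, if $M$ is entire of finite order, then $M$ has a zero, by Hadamard's factorisation theorem. Second, if all moments of $\xi$ are finite, then infinitely many of its cumulants $\kappa_N$ are nonzero. Indeed, otherwise the moment series would be the Taylor series of some $e^P$, so it would converge everywhere and give $M=e^P$.
\end{rem}

We next recall how Gaussian expectations depend on correlations. Let $Y_1,\dots,Y_k$ be independent standard Gaussian vectors under $\E_0$. For a family $R=(R_{ij})_{i<j}$ of small complex matrices, let $\Sigma_R$ be the symmetric block matrix with identity blocks on the diagonal and the blocks $R_{ij}$ above it. For a function $G$ of $Y=(Y_1,\dots,Y_k)$, set
$$
k_R(x)=(\det\Sigma_R)^{-1/2}\exp\Big(-\tfrac12x^\top(\Sigma_R^{-1}-I)x\Big),\qquad \E_RG=\E_0[G\,k_R(Y)].
$$
For real $R$, this is the expectation of $G$ when the $Y_i$ are jointly Gaussian and standard with $\E[Y_iY_j^\top]=R_{ij}$.

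\begin{lma}\label{lma:holo}
For each $p>1$ there are a complex ball $\mathbb B$ around $R=0$ and a constant $C$ such that, for every $G\in L^p(\E_0)$, the function $R\mapsto\E_RG$ is holomorphic on $\mathbb B$ and bounded by $C\|G\|_p$. If $G$ depends on only one of the $Y_i$, then $\E_RG=\E_0G$.
\end{lma}
\begin{proof}
Let $p'$ be the conjugate exponent. On a small ball we have $|k_R(x)|\leq2e^{|x|^2/(4p')}$, and this bound belongs to $L^{p'}(\E_0)$. The first claim follows from H\"older's inequality and dominated convergence. The second claim holds for real $R$, and hence on $\mathbb B$.
\end{proof}

The following two lemmas are standard consequences of local analytic geometry. The facts about complex analytic sets used in the proofs can be found in \cite{chi}.

\begin{lma}\label{lma:curve}
Let $\mathcal F$ be any family of holomorphic functions on a ball around $0\in\CC^n$, and let $u$ be one of the coordinates. Suppose that $x_k\to0$ are real common zeros of $\mathcal F$ with $u(x_k)\neq0$. Then there is a holomorphic map $s\mapsto x(s)$ on a disc around $0\in\CC$, real for real $s$, such that $x(0)=0$, the function $u(x(s))$ is not constant, and $F(x(s))\equiv0$ for all $F\in\mathcal F$.
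\end{lma}
\begin{proof}
The common zero set of any family of holomorphic functions is an analytic set, that is, it is locally defined by finitely many equations. Its real points with $u\neq0$ therefore form a semianalytic set whose closure contains $0$. By the curve selection lemma \cite{loj}, there is a real analytic map $x(s)$ with $x(0)=0$ that takes values in this set for small $s>0$. Extend it to a disc and apply the identity theorem.
\end{proof}

\begin{lma}\label{lma:spread}
Let $P$ be a holomorphic map from a ball $\mathbb B$ around $0\in\CC^n$ to $\CC^m$, where $m>n+1$. Then there is a nonzero polynomial $Q$ that vanishes at every limit of the form $\lim_k\lambda_kP(x_k)$ with $x_k\to0$ and $\lambda_k\in\CC$.
\end{lma}
\begin{proof}
We may assume $P\not\equiv0$. The set $\{(x,[P(x)]):P(x)\neq0\}$ is a difference of two analytic subsets of $\mathbb B\times\CC\mathbb P^{m-1}$. Hence its closure is analytic, of dimension $n$. The fibre of the closure over $x=0$ is a compact analytic subset of $\CC\mathbb P^{m-1}$ of dimension at most $n<m-1$. By Chow's theorem, it lies in the zero set of a nonzero homogeneous polynomial $Q$ of positive degree. Every nonzero limit in the statement defines a point of this fibre.
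\end{proof}

Lemma \ref{lma:spread} is a geometric form of the bound of Northcott and Rees \cite{nor-ree} on the analytic spread of an ideal.

\section{Modeling linear processes by Gaussian subordination}
\label{sec:main}

The following is our main result.

\begin{thm}\label{thm:main}
Let $z$ be a linear process that satisfies at least one of the following conditions.
\begin{enumerate}
\item[(i)] $z$ is an ARMA process.
\item[(ii)] $z$ has long memory or is antipersistent.
\item[(iii)] $\E e^{|\xi|^p}<\infty$ for some $p>1$.
\item[(iv)] $\E e^{|\xi|^p}=\infty$ for every $p>0$.
\end{enumerate}
Then $z$ is Gaussian subordinated if and only if $\xi$ is Gaussian or $z$ is a finite moving average.
\end{thm}

Conditions (i) and (ii) place no restriction on $\xi$. Conditions (iii) and (iv) place no restriction on the coefficients. Condition (iii) includes bounded innovations and finite Gaussian mixtures, and (iv) includes Student, Pareto and lognormal innovations.

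\begin{proof}
If $\xi$ is Gaussian, take $X=z$. If $\phi$ is supported by a finite set $J$, take $X_t=(W_{t-j})_{j\in J}$ for a standard Gaussian white noise $W$, and $f(x)=\sum_{j\in J}\phi_jF^{-1}(\Phi(x_j))$. Here $F^{-1}$ is the quantile function of $\xi$ and $\Phi$ is the standard normal distribution function.

Conversely, suppose that $z$ has infinite order and is Gaussian subordinated, and that $\xi$ is not Gaussian. Condition (iv) is excluded by Proposition \ref{pro:moments}. Under (iii), $M$ is entire of finite order, by Young's inequality. Under (i) the same holds by Proposition \ref{pro:arma}. In both cases $M$ has a zero by Remark \ref{rem:marc}, which contradicts Proposition \ref{pro:zeros}. Condition (ii) is excluded by Proposition \ref{pro:long}.
\end{proof}

\begin{cor}\label{cor:arfima}
Let $z$ be the causal ARFIMA process $\varphi(B)(1-B)^\delta z_t=\theta(B)\xi_t$, where $B$ is the backshift, $|\delta|<\frac12$, the polynomials $\varphi,\theta$ are coprime, $\varphi$ has no zeros in the closed unit disc, and $\theta(1)\neq0$. If $\xi$ is not Gaussian, then $z$ is Gaussian subordinated if and only if $\delta=0$ and $\varphi$ is constant.
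\end{cor}
\begin{proof}
If $\delta=0$, apply (i). Otherwise $\phi$ is the convolution of an exponentially decaying sequence with the coefficients of $(1-B)^{-\delta}$, and
$$
\phi_j=\frac{\theta(1)}{\varphi(1)\Gamma(\delta)}\,j^{\delta-1}\big(1+O(1/j)\big).
$$
Moreover $\sum_j\phi_j=0$ if $\delta<0$. Hence (ii) applies with $\gamma=1-\delta$.
\end{proof}

It remains to prove the four propositions quoted above. We first remove the singular part of the Gaussian process.

\begin{lma}\label{lma:standard}
A Gaussian subordinated linear process has a standard representation.
\end{lma}
\begin{proof}
We may assume that $X$ is centered. Write $X=U+S$, where $U$ and $S$ are independent stationary Gaussian processes whose spectral measures are the absolutely continuous and the singular part of that of $X$. A Gaussian process with singular spectral measure has zero entropy \cite{rue}. A factor of an i.i.d.\ process is independent of every zero entropy process with which it is jointly stationary \cite[Chapter 18]{gla}. Hence $(f(X_t))_t$ is independent of $S$. For a finite set $I\subset\Z$ and a bounded Borel function $A$, this says that
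$$
\E A\big((f(U_t+s_t))_{t\in I}\big)=\E A\big((z_t)_{t\in I}\big)
$$
for almost every $(s_t)_{t\in I}$ with respect to the law of $(S_t)_{t\in I}$. We may therefore replace $S$ by any stationary Gaussian process $S'$, independent of $U$, whose finite-dimensional laws are equivalent to those of $S$.

The real linear span of the coordinates of all the $S_t$ is a finitely generated module over the principal ideal domain $\R[B,B^{-1}]$. It is torsion free. Indeed, if $q(B)V=0$ with $q\neq0$, then the spectral measure of $V$ is carried by a finite set, and it has no atoms, so $V=0$. Thus the module has a basis $V_1,\dots,V_r$. The Gaussian variables $B^kV_i$ are linearly independent, and $S$ is a finite moving average of them. Define $S'$ by replacing the $B^kV_i$ with independent standard normal variables. Nondegenerate Gaussian laws on the same space are equivalent, so $S'$ is as required.

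The process $U+S'$ has a spectral density, so its covariances tend to zero. A linear change of variables, which may lower $d$, makes the representation standard.
\end{proof}

From now on all representations are standard. In the next two proofs we shift and rescale the coefficients so that $\phi_0=1\geq|\phi_j|$ for all $j$. Then $\xi_0$ has coefficient $1$ in $z_0$ and coefficient $\phi_t$ in $z_t$.

\begin{pro}\label{pro:moments}
If a linear process of infinite order is Gaussian subordinated, then there is $c\in(0,1]$ such that $\E e^{\lambda|\xi|^c}<\infty$ for all $\lambda>0$. Moreover, all moments of $z_0$ are finite.
\end{pro}
\begin{proof}
Fix $t\neq0$ such that $\phi_t\neq0$ and $R(t)$ lies in the ball of Lemma \ref{lma:holo} for $p=4/3$. Let $q\geq2$ be such that $z_0\in L^q$. The constants below do not depend on $q$. The lemma, applied to $G=|f(Y_1)f(Y_2)|^{3q/4}$, gives $\|z_0z_t\|_{3q/4}\leq C\|z_0\|_q^2$. Since $\E[z_0z_t\mid\xi_0]=\phi_t(\xi_0^2-1)+\E z_0z_t$ and $\|z_0\|_q\geq1$, Jensen's inequality yields
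\begin{equation}\label{eq:gain}
\|\xi\|_{3q/2}\leq C\|z_0\|_q.
\end{equation}
For a sum $S$ of independent symmetric variables $\eta_j$, the Hoffmann-J{\o}rgensen inequality \cite[Proposition 6.7]{led-tal} states that
$$
\PP(|S|>3x)\leq4\PP(|S|>x)^2+\PP(\sup\nolimits_j|\eta_j|>x).
$$
Integrate against $rx^{r-1}\d x$, and use $\min(|S|,|S'|)^r\leq|SS'|^{r/2}$ for an independent copy $S'$. This gives $3^{-r}\E|S|^r\leq4(\E|S|^{r/2})^2+\sum_j\E|\eta_j|^r$. After symmetrisation we obtain
$$
\|z_0\|_r\leq C\big(\|z_0\|_{r/2}+\|\xi\|_r\big),\qquad r\geq2.
$$
With $r=3q/2$ and \eqref{eq:gain}, it follows that $\|z_0\|_{3q/2}\leq C\|z_0\|_q$. Iterating from $q=2$, we find $K\geq1$ such that $\|\xi\|_q\leq\|z_0\|_q\leq Cq^K$ for all $q\geq2$. Expanding the exponential shows that any $c<1/K$ will do.
\end{proof}

\begin{pro}\label{pro:zeros}
Suppose that $\E e^{a|\xi|}<\infty$ for some $a>0$, and that $M(\zeta)=0$ for some $\zeta$ with $|\mathrm{Re}\,\zeta|<a$. Then no linear process of infinite order with these innovations is Gaussian subordinated.
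\end{pro}
\begin{proof}
Suppose that $z$ is such a process and is Gaussian subordinated. Choose $a'$ with $|\mathrm{Re}\,\zeta|<a'<a$, and let $\mathcal S=\{\alpha\in\CC:|\mathrm{Re}\,\alpha|<a'\}$. We have $\E e^{\pm az_0}=\prod_jM(\pm a\phi_j)<\infty$. By Lemma \ref{lma:holo} with $p=a/a'$, the function
$$
\Psi(R,\alpha,\beta)=\E_R\,e^{\alpha f(Y_1)+\beta f(Y_2)}
$$
is holomorphic on $\mathbb B\times\mathcal S\times\mathcal S$, and $\Psi(R,0,\beta)=\E e^{\beta z_0}$.

Let $\beta$ be purely imaginary. The coefficient of $\xi_0$ in $(\zeta-\phi_t\beta)z_0+\beta z_t$ is $\zeta$. By independence, for all large $|t|$,
$$
\Psi(R(t),\zeta-\phi_t\beta,\beta)=\E e^{(\zeta-\phi_t\beta)z_0+\beta z_t}=0.
$$
The functions $(R,u)\mapsto\Psi(R,\zeta-u\beta,\beta)$, $\beta\in[-\ii,\ii]$, are holomorphic on a common ball. Apply Lemma \ref{lma:curve} to them and to the points $(R(t),\phi_t)$ with $\phi_t\neq0$. We obtain a holomorphic curve $(\tilde R(s),u(s))$ in this ball, with $u(0)=0$ and $u$ nonconstant, such that
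\begin{equation}\label{eq:vanish}
\Psi(\tilde R(s),\zeta-u(s)\beta,\beta)=0
\end{equation}
for all small complex $s$ and all $\beta\in[-\ii,\ii]$. For fixed $s$, the left side is holomorphic in $\beta$ on the convex open set $\{\beta\in\mathcal S:\zeta-u(s)\beta\in\mathcal S\}$. Hence \eqref{eq:vanish} holds on all of this set.

By the open mapping theorem, for every sufficiently large imaginary $\beta$ there is a small $s$ with $u(s)=\zeta/\beta$. For this pair $(s,\beta)$, equation \eqref{eq:vanish} reads $\E e^{\beta z_0}=0$. Thus $\E e^{\beta z_0}$ vanishes on a half-line. This is impossible, because it is holomorphic on $\mathcal S$ and equals $1$ at the origin.
\end{proof}

\section{On ARMA processes}
\label{sec:arma}

Proposition \ref{pro:zeros} does not apply to common innovations such as centered Gamma, Laplace or Poisson variables. For ARMA processes we can exclude these as well. The idea is that a large innovation shifts a distant observation by a proportional amount without increasing its conditional variance. In a Gaussian model, the Cram\'er--Rao inequality limits the size of such a shift.

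\begin{lma}\label{lma:cr}
Let $z$ be a Gaussian subordinated ARMA process of infinite order, and let $\epsilon>0$. There are a finite set $J\subset\Z\setminus\{0\}$, a variable
$$
y=\xi_0+\sum_{j\in J}a_j\xi_j,\qquad0<|a_j|\leq\epsilon,
$$
two linear combinations $\eta,\eta'$ of $(\xi_j)_{j\in J}$, and a constant $C$ with the following property. Let $w>0$ be a Borel function such that $w(y)$ has mean one and finite moments of all orders. Let $\Q$ be the probability measure with density $w(y)$, and put $\mathcal H=\E_\Q\log w(y)$. Then, for every Borel function $\chi$ with $|\chi|\leq1$,
\begin{equation}\label{eq:cr}
\big|\E_\Q[\chi(y)(y+\eta')]\big|^2\leq C(1+\mathcal H)(1+\mathrm{Var}_\Q\,\eta).
\end{equation}
\end{lma}
\begin{proof}
Some nontrivial finite linear combination of the $z_k$ equals $\sum_j\theta_j\xi_j$ with $\theta$ finitely supported. A nonzero trigonometric polynomial has finitely many zeros. This shows first that $\theta\neq0$, and then that the translates of $\theta$ span a dense subspace of $\ell^2(\Z)$. Approximating the unit vector at $0$ and rescaling, we find a finite linear combination $y$ of the $z_k$ that has the stated form.

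In the Gaussian representation, the same combination of the $f(X_k)$ can be written as $h(\tilde X)$. Here $\tilde X$ is a standard Gaussian vector whose coordinates are finite linear combinations of coordinates of the $X_k$. In particular $\E[\tilde XX_t^\top]\to0$. We use Lemma \ref{lma:holo} with $p=2$ and two blocks, and write $y^*=h(Y_1)$ and $z^*=f(Y_2)$.

For $b=(b_j)_{j\in J\cup\{0\}}$, put $b\cdot\xi=\sum_jb_j\xi_j$, and let $\sigma^2=\E z_0^2$. Consider the equations
\begin{align}
\E_R[A(y^*)z^*]&=\E[A(y)\,b\cdot\xi],\label{eq:first}\\
\E_R[A(y^*)(z^*)^2]&=\E\Big[A(y)\Big((b\cdot\xi)^2+\sigma^2-\sum\nolimits_jb_j^2\Big)\Big],\label{eq:second}
\end{align}
where $A$ ranges over all Borel functions such that $A(y)$ has finite moments of all orders. By Proposition \ref{pro:moments}, both sides are holomorphic in $(R,b)$ on a ball that does not depend on $A$. For large $|t|$ the equations hold at $R=\E[\tilde XX_t^\top]$, $b_j=\phi_{t-j}$, because then $z_t-b\cdot\xi$ is centered and independent of $(\xi_j)_{j\in J\cup\{0\}}$. These points tend to zero, and $b_0=\phi_t\neq0$ for infinitely many of them. By Lemma \ref{lma:curve}, the equations hold along a real analytic curve $(R_s,b_s)$ on which the coordinate $b_0$ is not constant.

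Fix a small real $s$ at which $\dot b_0\neq0$, where the dot denotes the derivative in $s$, and drop $s$ from the notation. Define $\eta$ and $\eta'$ by
$$
b\cdot\xi=b_0y+\eta,\qquad\dot b\cdot\xi=\dot b_0(y+\eta').
$$
Neither of them involves $\xi_0$.

Let $S=\partial_s\log k_{R_s}(Y)$. The law of $Y_1$ does not depend on $s$, so $S$ is the score of the conditional law $N(R^\top Y_1,I-R^\top R)$ of $Y_2$ given $Y_1$. With $N=Y_2-R^\top Y_1$, it is the sum of a bilinear form in $(Y_1,N)$ and a centered quadratic form in $N$. Hence
$$
\E_R[S\mid Y_1]=0,\qquad\E_R[S^2\mid Y_1]\leq C(1+|Y_1|^2).
$$
Differentiate \eqref{eq:first} along the curve, with $A=w\chi$. For $m=\E_\Q\eta$ we get
$$
\dot b_0\,\E_\Q[\chi(y)(y+\eta')]=\E_R\big[w(y^*)\chi(y^*)(z^*-b_0y^*-m)S\big].
$$
Expanding the square and using \eqref{eq:first} and \eqref{eq:second} gives
$$
\E_R\big[w(y^*)(z^*-b_0y^*-m)^2\big]=\mathrm{Var}_\Q\,\eta+\sigma^2-\sum\nolimits_jb_j^2.
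$$
The entropy inequality $\E[wV]\leq\E[w\log w]+\log\E e^V$, with $V=|Y_1|^2/4$, gives
$$
\E_R[w(y^*)S^2]\leq C\,\E_0[w(y^*)(1+|Y_1|^2)]\leq C(1+\mathcal H).
$$
Now \eqref{eq:cr} follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{pro}\label{pro:arma}
If an ARMA process of infinite order is Gaussian subordinated, then $M$ is entire of finite order.
\end{pro}
\begin{proof}
Take $c$ from Proposition \ref{pro:moments}, and apply Lemma \ref{lma:cr} with $\epsilon=4^{-1/c}\leq\frac14$.

\emph{Step 1: $M$ is entire.} For $L\geq1$, let $\psi(x)=\min(|x|,L|x|^c)$. This function is even, concave and increasing on $[0,\infty)$, and vanishes at $0$, so it is subadditive. Also $\psi(a_jx)\leq\psi(x)/4$. For $\tau\geq0$ put
$$
G(\tau)=\E e^{\tau\psi(y)},\qquad G_0(\tau)=\E e^{\tau\psi(\xi)}.
$$
Both are finite by Proposition \ref{pro:moments}. The constants below do not depend on $L$ or $\tau$. The variable $y-\xi_0$ is centered and independent of $\xi_0$. So, given $\xi_0$, we have $|y|\geq|\xi_0|$ with probability bounded away from zero. Hence $G_0\leq CG$.

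Use \eqref{eq:cr} with $w=e^{\tau\psi}/G(\tau)$ and $\chi=\mathrm{sign}$. Put $V=1+\sum_{j\in J}\E_\Q\xi_j^2$. Since $\mathcal H\leq\tau\E_\Q|y|$, we obtain
$$
\E_\Q|y|\leq C\sqrt V+C\sqrt{(1+\tau\E_\Q|y|)V},\qquad\text{and so}\qquad\E_\Q|y|\leq C(1+\tau)V.
$$
By subadditivity, independence and the Cauchy--Schwarz inequality,
\begin{align*}
\E\Big[e^{\tau\psi(y)}\sum_{j\in J}\xi_j^2\Big]&\leq G_0(\tau)\,\E\Big[e^{\frac\tau4\sum_{j\in J}\psi(\xi_j)}\sum_{j\in J}\xi_j^2\Big]\\
&\leq CG_0(\tau)G_0(\tau/2)^{|J|/2}.
\end{align*}
Thus $V\leq CG(\tau/2)^{|J|/2}$, and therefore
\begin{equation}\label{eq:ode}
(\log G)'(\tau)=\E_\Q\psi(y)\leq C(1+\tau)G(\tau/2)^{|J|/2}.
\end{equation}
The function $G$ is increasing and $G(0)=1$. As long as $\tau\leq1$ and $G(\tau)\leq2$, the right side of \eqref{eq:ode} is bounded. So $G(\tau_0)\leq2$ for some $\tau_0>0$ that does not depend on $L$. Moreover, \eqref{eq:ode} turns a bound on $G(\tau)$ into a bound on $G(2\tau)$. Hence $G(\tau)$ is bounded uniformly in $L$ for every $\tau$. Letting $L\to\infty$ gives $\E e^{\tau|\xi|}<\infty$ for all $\tau$.

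\emph{Step 2: $M$ has finite order.} The function $g=\log M$ is strictly convex on $\R$, with $g'(0)=0$. For $\tau\geq0$ let
$$
\Delta(\tau)=g'(\tau)-g'(-\tau)=|g'(\tau)|+|g'(-\tau)|.
$$
This function is increasing, and $\Delta'(\tau)=g''(\tau)+g''(-\tau)$.

For $\tau\geq1$, use \eqref{eq:cr} with $\chi=1$ and $w(y)$ proportional to $e^{\pm\tau y}$. Under $\Q$ the innovations remain independent. The variable $\xi_0$ has mean $g'(\pm\tau)$, and $\xi_j$, $j\in J$, has mean $g'(\pm a_j\tau)$ and variance $g''(\pm a_j\tau)$. Since $\E e^{\pm\tau y}\geq1$, we have $1+\mathcal H\leq1+\tau|\E_\Q y|\leq C\tau\Delta(\tau)$. Put $W(\tau)=1+\sum_{j\in J}\Delta'(|a_j|\tau)$. Adding the bounds for the two signs gives
$$
\Delta(\tau)\leq C\Delta(\tau/4)+C\sqrt{\tau\Delta(\tau)W(\tau)},
$$
and hence $\Delta(\tau)\leq C\Delta(\tau/4)+C\tau W(\tau)$. Average this over $\tau\in[T,2T]$. As $0<|a_j|\leq\frac14$, we obtain
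$$
\Delta(T)\leq C\Delta(T/2)+CT,\qquad T\geq1.
$$
Thus $\Delta$ grows at most polynomially, and so does $g$. The claim follows from $|M(\zeta)|\leq M(\mathrm{Re}\,\zeta)$.
\end{proof}

\section{On long memory processes}
\label{sec:long}

For integers $m,l\geq1$ and a process $Z$ with finite moments, let $K_Z(s,t)$ be the joint cumulant of $Z_0$, $m$ copies of $Z_s$ and $l$ copies of $Z_t$. We say that $K_Z$ has \emph{scaling limit} $\Lambda$ if there are numbers $\lambda_T$ such that, as $T\to\infty$,
$$
\lambda_TK_Z(s_T,t_T)\to\Lambda(x,y)\quad\text{whenever }s_T/T\to x>0,\ t_T/T\to y>0,\ x\neq y.
$$
We begin with a necessary condition that holds for Gaussian subordinated processes in general.

\begin{pro}\label{pro:algebraic}
Let $Z_t=f(X_t)$ be a standard representation in dimension $d$, and let all moments of $Z_0$ be finite. Suppose that $K_Z$ has scaling limit $\Lambda$, and put $n=4d^2+1$. Then there is a nonzero polynomial $Q$ in $n^2$ variables such that
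\begin{equation}\label{eq:relation}
Q\big((\Lambda(x+i,y+j))_{1\leq i,j\leq n}\big)=0,\qquad0<x<y<1.
\end{equation}
\end{pro}
\begin{proof}
A cumulant is a polynomial in joint moments. By Lemma \ref{lma:holo} with three blocks, there is a function $K$, holomorphic near the origin, such that
$$
K_Z(s,t)=K(R(s),R(t),R(t-s))
$$
whenever $|s|$, $|t|$ and $|t-s|$ are large. Consider the map
$$
P:\big((A_i)_{i=1}^n,(A'_j)_{j=1}^n,(A''_k)_{|k|<n}\big)\mapsto\big(K(A_i,A'_j,A''_{j-i})\big)_{1\leq i,j\leq n}
$$
of $d\times d$ matrices. It has $(4n-1)d^2$ variables and $n^2>(4n-1)d^2+1$ components. Let $Q$ be the polynomial given by Lemma \ref{lma:spread}.

For $0<x<y<1$, put $s_i=\lfloor Tx\rfloor+iT$ and $t_j=\lfloor Ty\rfloor+jT$. The difference $t_j-s_i$ depends on $(i,j)$ only through $j-i$. All of $s_i$, $t_j$ and $|t_j-s_i|$ tend to infinity with $T$. Hence the array $(K_Z(s_i,t_j))_{i,j}$ is the value of $P$ at a point that tends to zero. Multiplying by $\lambda_T$ and letting $T\to\infty$ gives \eqref{eq:relation}.
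\end{proof}

Now let $z$ have long memory or be antipersistent, with exponent $\gamma$. Assume that $\xi$ is not Gaussian and has finite moments of all orders. If $\gamma$ is irrational, let $m=1$. If $\gamma$ is rational, choose $m\geq1$ such that $(m+1)\gamma$ is an integer. By Remark \ref{rem:marc}, we can then choose $l\geq1$ such that $\kappa_N\neq0$ for $N=1+m+l$. Put
$$
a=m\gamma,\qquad b=N\gamma-1,\qquad c=(m+l)\gamma,
$$
and let $h(x)={}_2F_1(a,b;c;1-x)$. This function is holomorphic on $\CC\setminus(-\infty,0]$. We record that
\begin{equation}\label{eq:params}
a,\ b,\ c,\ c-a>0,\qquad c-b=1-\gamma\notin\Z,\qquad a\notin\Z.
\end{equation}
Moreover, $\nu=c-a-b=1-(m+1)\gamma$ is either irrational or a negative integer.

\begin{lma}\label{lma:limit}
The cumulant $K_z$ has scaling limit $\Lambda(x,y)=y^{-b}h(x/y)$.
\end{lma}
\begin{proof}
By independence and multilinearity,
$$
K_z(s,t)=\kappa_N\sum_{j\geq0}\phi_j\phi_{j+s}^m\phi_{j+t}^l.
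$$
Divide by $\kappa_NT\phi_T^N$, and let $s/T\to x$ and $t/T\to y$. In the long memory case we have $\gamma<1<N\gamma$. By Potter's bounds \cite[Theorem 1.5.6]{bgt} and dominated convergence, the quotient tends to
\begin{equation}\label{eq:euler}
\int_0^\infty v^{c-b-1}(v+x)^{-a}(v+y)^{a-c}\,\d v=\frac{\Gamma(b)\Gamma(c-b)}{\Gamma(c)}\,y^{-b}h(x/y).
\end{equation}
The equality is Euler's integral for ${}_2F_1$.

In the antipersistent case $\sum_j\phi_j=0$, so we may replace $\phi_{j+s}^m\phi_{j+t}^l$ by
$$
\phi_{j+s}^m\phi_{j+t}^l-\phi_s^m\phi_t^l=O\big(|\phi_T|^{N-1}\min(1,j/T)\big).
$$
Since $1<\gamma<2$, the quotient then tends to
$$
\int_0^\infty v^{c-b-1}\big[(v+x)^{-a}(v+y)^{a-c}-x^{-a}y^{a-c}\big]\,\d v.
$$
This is the analytic continuation in $b$ of the integral in \eqref{eq:euler} to the range $c<b<c+1$. So it again equals the right side of \eqref{eq:euler}. In both cases the constant is finite and nonzero by \eqref{eq:params}, and we absorb it into $\lambda_T$.
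\end{proof}

\begin{lma}\label{lma:orbit}
Analytic continuation of $h$ along the loops in the commutator subgroup of $\pi_1(\CC\setminus\{0,1\},\frac12)$ produces infinitely many different germs.
\end{lma}
\begin{proof}
The function $h$ solves a hypergeometric equation. Its local exponents are $0,\nu$ at $x=0$, they are $0,1-c$ at $x=1$, and they are $a,b$ at infinity. The monodromy group $\mathcal G$ acts on the two-dimensional space of solutions, and is generated by the monodromies $\mu_0$ and $\mu_1$ around $0$ and $1$. As $h$ is holomorphic at $1$, we have $\mu_1h=h$.

By the connection formulas \cite[15.3.6 and 15.3.12]{abr-ste}, near $x=0$ we have
$$
h=h_1+x^\nu h_2\quad(\nu\text{ irrational}),\qquad h=h_1+h_2\log x\quad(\nu\text{ a negative integer}),
$$
where $h_1$ and $h_2$ are meromorphic at $0$. Neither is identically zero, since by \eqref{eq:params} none of $a,b,c,c-a,c-b$ is a pole of $\Gamma$. It follows that $h$ and $\mu_0^kh$ are linearly independent for every $k\geq1$.

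Suppose that $h$ has a finite orbit under the commutator subgroup $\mathcal G'$. As $\mathcal G'$ is normal, $\mu_0h$ has a finite orbit too. These two solutions form a basis, so $\mathcal G'$ is finite. All the elements $\mu_0^k\mu_1\mu_0^{-k}$ lie in the finite set $\mathcal G'\mu_1$. Hence $\mu_0^k$ commutes with $\mu_1$ for some $k\geq1$. Then $\mu_1$ fixes both $h$ and $\mu_0^kh$, so $\mu_1$ is the identity.

Comparing eigenvalues at $x=1$ gives $c\in\Z$. Moreover, the monodromy at infinity is now $\mu_0^{-1}$, which has eigenvalue $1$. So $a$ or $b$ is an integer. Both possibilities contradict \eqref{eq:params}.
\end{proof}

\begin{lma}\label{lma:independent}
For $\Lambda(x,y)=y^{-b}h(x/y)$, there is no $n\geq1$ and no nonzero polynomial $Q$ for which \eqref{eq:relation} holds.
\end{lma}
\begin{proof}
Write $\Lambda_{ij}(x,y)=\Lambda(x+i,y+j)$. For $i,j\geq1$, these functions are holomorphic on the connected open set
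$$
\{\mathrm{Re}\,x>0,\ \mathrm{Re}\,y>0\}\cup\Omega,\qquad\Omega=\{\mathrm{Im}\,x>0,\ \mathrm{Im}\,y>0\}.
$$
So a relation \eqref{eq:relation} would hold on $\Omega$. Among all nonzero polynomial relations on $\Omega$ between finitely many $\Lambda_{ij}$, $(i,j)\in\Z^2$, choose one of least total degree. The set $\Omega$ is invariant under real translations, so we may assume that the relation involves $\Lambda_{00}$. It then has the form
\begin{equation}\label{eq:poly}
q_k\Lambda_{00}^k+\dots+q_1\Lambda_{00}+q_0=0,\qquad k\geq1,
\end{equation}
where $q_0,\dots,q_k$ are polynomials in the other $\Lambda_{ij}$. By minimality, $q_k$ is not identically zero on $\Omega$.

The function $\Lambda_{ij}$ can be continued along any path that avoids the three complex lines $x=-i$, $y=-j$ and $x+i=y+j$. If $(i,j)\neq(0,0)$, then at most one of these lines meets the polydisc $\mathbb D=\{|x|<\frac12,\ |y|<\frac12\}$, and such a line passes through the origin. The complement in $\mathbb D$ of one line through the origin has a cyclic fundamental group. Consequently, every $\Lambda_{ij}$ with $(i,j)\neq(0,0)$ is unchanged by continuation along a product of commutators of loops in $\mathbb D\setminus\{xy(x-y)=0\}$.

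Take the base point $(\ii/10,\ii/5)\in\Omega$. Consider the loops $y=\ii/5$, $x=\omega y$, where $\omega$ runs through a loop in $\{|\omega|<2\}\setminus\{0,1\}$ based at $\frac12$. They lie in $\mathbb D\setminus\{xy(x-y)=0\}$, and the loops $\omega$ represent all of $\pi_1(\CC\setminus\{0,1\},\frac12)$. By Lemma \ref{lma:orbit}, products of their commutators produce infinitely many different germs from $\Lambda_{00}=y^{-b}h(x/y)$. All these germs satisfy \eqref{eq:poly} with the same coefficients. This is impossible, because the holomorphic germs at a point form an integral domain.
\end{proof}

\begin{pro}\label{pro:long}
A linear process with non-Gaussian innovations that has long memory or is antipersistent is not Gaussian subordinated.
\end{pro}
\begin{proof}
Suppose that it is. By Lemma \ref{lma:standard} it has a standard representation, and by Proposition \ref{pro:moments} all moments of $\xi$ and $z_0$ are finite. Choose $m$ and $l$ as above. Then Lemma \ref{lma:limit} and Proposition \ref{pro:algebraic} give a relation \eqref{eq:relation}, which contradicts Lemma \ref{lma:independent}.
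\end{proof}

\begin{rem}\label{rem:asymptotic}
The last argument uses only the scaling limit of $K_z$. Suppose, for example, that $\xi$ has finite moments, $\E\xi^3\neq0$, and $\gamma$ is irrational. Then we can take $m=l=1$. No standard model $Z_t=f(X_t)$ with mean zero and finite moments has third moments $\E[Z_0Z_sZ_t]$ with the same scaling limit as $\E[z_0z_sz_t]$, whatever the normalisation and the dimension. Thus the asymptotic matching of second moments obtained in \cite{vii-ilm} cannot be extended to third moments.
\end{rem}

\section{Discussion}
\label{sec:disc}

Theorem \ref{thm:main} determines exactly which ARMA and causal ARFIMA processes are Gaussian subordinated. Under long memory, the only causal linear processes that are Gaussian subordinated are the Gaussian ones. Hence the limit theorems for non-Gaussian long memory linear processes in \cite{avr-taq,ho-hsi,sur} are not special cases of the Gaussian theory, even when vector Gaussian processes and arbitrary measurable functions are allowed. The negative conclusions also hold for $G(z_t)$ whenever $G$ is an injective Borel function, since such a function has a Borel left inverse. Thus transforming the marginal distribution does not help.

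The obstruction is visible in low-dimensional distributions. If the covariances of $X$ tend to zero, Lemma \ref{lma:standard} is not needed. In that case our proofs use only the laws of pairs under conditions (iii) and (iv), and only the laws of triples under condition (ii). On the other hand, the theorem concerns exact laws and scaling limits. It does not rule out good approximations on a fixed time horizon, which finite moving averages already provide. In the opposite direction, the class of moving averages is known to have an unexpectedly large closure \cite{bic-buh}.

We expect the classification to hold for all linear processes, but we have not proved this. A counterexample would need coefficients outside the three classes of Definition \ref{dfn:linear}. Its innovations would have to satisfy
$$
0<\sup\{p>0:\E e^{|\xi|^p}<\infty\}\leq1,
$$
and by Proposition \ref{pro:zeros}, $M$ could have no zero in any open strip around the imaginary axis on which it is defined. Laplace innovations with $\phi_j=2^{-j^2}$, $j\geq0$, are an example that our methods do not decide. We have also not treated Gaussian processes whose spectral measure has atoms.

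\end{document}
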